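\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bc}{{\bm c}}
\newcommand{\be}{{\bm e}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bp}{{\bm p}}
\newcommand{\bs}{{\bm s}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sign}{sign}

\title{Projections onto intersections of $\ell_1$ and $\ell_2$ balls or spheres with arbitrary weights and centers}
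\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wang and Song characterized the projections onto the intersection of an $\ell_1$ ball/sphere and an $\ell_2$ ball/sphere when the two sets are concentric and the $\ell_1$ norm is unweighted. We remove both assumptions, describe all solutions, and determine the complexity of each problem. The projection onto two balls takes $\Theta(n)$ time. For an $\ell_1$ ball and an $\ell_2$ sphere, and for two spheres in the nonnegative orthant, thresholding no longer suffices, and the optimal expected time of an exact algorithm is $\Theta(n\log n)$. For concentric sets with $k$ distinct weights it is $\Theta(n\log(k+1))$. Without the sign constraint, the projection onto two spheres becomes NP-hard when the centers differ, however slightly, and it admits a fully polynomial approximation scheme.
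\end{abstract}

\section{Introduction}

Let $n\ge2$, $t>0$ and $\bc,\bv\in\R^n$, and let $\bw\in\R^n$ have positive entries. Write $\|\bx\|_{\bw}=\sum_iw_i|x_i|$, let $\|\cdot\|$ be the Euclidean norm, and put
\begin{align*}
\B_1&=\{\bx:\|\bx\|_{\bw}\le t\},&\B_2&=\{\bx:\|\bx-\bc\|\le1\},\\
\Sp_1&=\{\bx:\|\bx\|_{\bw}=t\},&\Sp_2&=\{\bx:\|\bx-\bc\|=1\}.
\end{align*}
Translation and scaling reduce any pair of centers and radii to this form. We study the three projection problems
\begin{align}
&\text{minimize }\tfrac12\|\bx-\bv\|^2\quad\text{subject to }\bx\in\B_1\cap\B_2,\label{BB}\\
&\text{minimize }\tfrac12\|\bx-\bv\|^2\quad\text{subject to }\bx\in\B_1\cap\Sp_2,\label{BS}\\
&\text{minimize }\tfrac12\|\bx-\bv\|^2\quad\text{subject to }\bx\in\Sp_1\cap\Sp_2,\label{SS}
\end{align}
together with their nonnegative versions, which have the extra constraint $\bx\in\R^n_+$.

The case $\bw=\bm1$, $\bc=\bm0$ is a basic step in sparse matrix factorization and dictionary learning \cite{Hoyer,Thom}. Liu, Wang and Song \cite{LWS} characterized its solutions through one auxiliary function. Unequal weights appear when coordinates are penalized differently \cite{Ohib}, and a shifted center appears when the solution must keep within, or at, a given distance of a reference point \cite{Adam}. Both changes produce solutions of a new form and make the nonconvex problems provably harder.

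The results of this paper are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item We characterize all solutions of the six problems for every $\bw$ and $\bc$ (Theorems~\ref{thm.ball}--\ref{thm.two}). This extends the main theorems of \cite{LWS} and includes the instances on which their Lagrangian dual has a gap.
\item We give exact algorithms for five of the problems, and for \eqref{SS} when $\bc=\bm0$ (Theorem~\ref{thm.upper}). Their running times are optimal up to constant factors (Theorem~\ref{thm.lower}).
\item The remaining problem, \eqref{SS} with $\bc\ne\bm0$, is NP-hard (Theorem~\ref{thm.np}). A feasible point within a factor $1+\varepsilon$ of the optimal distance can be found in time polynomial in $n$ and $1/\varepsilon$ (Theorem~\ref{thm.fptas}).
\end{itemize}

\begin{table}[htb]
\centering
\caption{Complexity of the projections. The upper bounds with a logarithm are expected times of a randomized algorithm that is always exact. The lower bounds in the last column hold already for $\bw=\bm1$.}\label{tab}
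\medskip
\begin{tabular}{lcc}\hline
Feasible set & $\bc=\bm0$, $k$ distinct weights & arbitrary $\bc$\\\hline
$\B_1\cap\B_2$, \ $\B_1\cap\B_2\cap\R^n_+$ & $\Theta(n)$ & $\Theta(n)$\\
$\B_1\cap\Sp_2$, \ $\B_1\cap\Sp_2\cap\R^n_+$ & $\Theta(n\log(k+1))$ & $\Theta(n\log n)$\\
$\Sp_1\cap\Sp_2\cap\R^n_+$ & $\Theta(n\log(k+1))$ & $\Theta(n\log n)$\\
$\Sp_1\cap\Sp_2$ & $\Theta(n\log(k+1))$ & NP-hard\\\hline
\end{tabular}
\end{table}

\subsection{Organization}
Earlier methods and the tools we borrow are collected in \S\ref{sec.related}. Two auxiliary functions are analyzed in \S\ref{sec.aux} and used in \S\ref{sec.char} to describe the solutions. The algorithms are in \S\ref{sec.alg}, the lower bounds are in \S\ref{sec.lower}, and \S\ref{sec.concl} concludes.

\subsection{Notation}
Throughout, $K$ is one of the three polytopes
\[
\B_1,\qquad \B_1\cap\R^n_+,\qquad \Sp_1\cap\R^n_+ .
\]
We call the first two the \emph{ball cases} and the third the \emph{simplex case}. Each of our problems other than \eqref{SS} is a projection onto $K\cap\B_2$ or $K\cap\Sp_2$. The vertices of $K$ are among $\bm0$ and $\pm(t/w_i)\be_i$. Two distinct vertices $\ba,\bb$ span an edge exactly when $\ba\ne-\bb$, and then $\ba^T\bb=0$.

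Let $s^+=\max(s,0)$, and let $k$ be the number of distinct entries of $\bw$. Put
\[
\bg=\bv-\bc,\qquad h(\bx)=\bg^T\bx,\qquad q(\bx)=\|\bx-\bc\|^2-1.
\]
Then
\begin{equation}\label{eq.obj}
\|\bx-\bv\|^2=q(\bx)-2h(\bx)+\text{const},
\end{equation}
so projecting onto a subset of $\Sp_2$ means maximizing $h$ on it. The face of $K$ on which $h$ is largest is denoted by $F$.

Running time counts exact arithmetic operations, square roots and comparisons. NP-hardness refers to rational data in binary.

\section{Related methods}\label{sec.related}

{\bf Equal weights and a common center.}
Root-finding methods were developed for \eqref{BB} by Su, Yu and Fei-Fei \cite{Su}, and for \eqref{SS} by Thom, Rapp and Palm \cite{Thom}, whose algorithm takes linear time at fixed machine precision. Liu, Wang and Song \cite[Theorems 4.2--4.4]{LWS} treat the three nonnegative problems together by Lagrangian duality. Apart from explicitly solved cases, the solution is a multiple of $(\bv-\lambda\bm1)^+$, where $\lambda$ is a root of
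\[
\phi(\lambda)=\|(\bv-\lambda\bm1)^+\|_1^2-t^2\|(\bv-\lambda\bm1)^+\|^2 .
\]
They report a worst-case time of $O(n\log n)$ in the preprint and $O(n^2)$ in the journal version.

{\bf Weighted sparseness.}
Ohib et al.\ \cite{Ohib} project groups of vectors under a weighted sparseness constraint. For one vector, their problem is \eqref{BS} with $\bc=\bm0$. Their dual method produces normalized thresholded vectors or vectors with a single nonzero entry.

\noindent{\bf Remark.} The weighted projection may have neither form.

\emph{Example 1.} Let $\bc=\bm0$, $\bw=(3,1)$, $t=13/5$ and $\bv=(4,1)$. By symmetry the solution of \eqref{BS} is nonnegative. A nonnegative unit vector lies in $\B_1$ exactly when $x_1\le3/5$, so the solution of both \eqref{BS} and \eqref{SS} is $(3/5,4/5)$. However, every nonzero vector $\bx=(\bv-\lambda\bw)^+$, $\lambda\in\R$, has $x_2<x_1/3$.

{\bf Shifted balls and reverse convex constraints.}
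Adam and M\'acha \cite{Adam} use scalar root finding for linear optimization over a simplex cut by a shifted ball. Hillestad and Jacobsen \cite{HJ} showed that a linear program over a polytope with one additional reverse convex constraint has a solution on an edge. Their idea underlies Theorem~\ref{thm.sphere}(iii). By itself it leaves $\Theta(n^2)$ edges to be examined.

{\bf Median search.}
We need the following standard fact; see \cite{Brucker} for the method.

\begin{lemma}\label{lem.median}
Let $H:\R\to\R$ be the sum of an affine function and $m\ge1$ convex piecewise linear functions with at most two breakpoints each. Then the interval $\{H\le0\}$ can be found in $O(m)$ time.
\end{lemma}

Indeed, the value and the one-sided slopes at the median breakpoint show on which side a given endpoint can lie. The breakpoints on the other side are then absorbed into the affine part.

In particular, $\proj_K(\by)$ can be computed in $O(n)$ time from the usual thresholding formula. Let $s_i=\sign(y_i)$ if $K=\B_1$, and $s_i=1$ otherwise. Let $\hat\lambda$ be the unique real root of $\sum_iw_i(s_iy_i-\lambda w_i)^+=t$. Then
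\begin{equation}\label{eq.thr}
\proj_K(\by)_i=s_i(s_iy_i-\theta w_i)^+,\qquad
\theta=\begin{cases}\hat\lambda^+&\text{in the ball cases},\\ \hat\lambda&\text{in the simplex case}.\end{cases}
\end{equation}

{\bf Geometric tools.}
Three further published results are used.

\begin{lemma}[\cite{Megiddo}]\label{lem.megiddo}
Suppose an oracle reports whether an unknown point of the plane lies on a query line, and if not, on which side. Given $m$ lines, $O(1)$ queries and $O(m)$ further time suffice to locate the point relative to a fixed positive fraction of them. By repetition, the fraction can be taken to be $3/4$.
\end{lemma}

\begin{lemma}[\cite{PH,DK}]\label{lem.hull}
The convex hull of $m$ points in $\R^3$ has $O(m)$ edges. It can be constructed and preprocessed in $O(m\log m)$ time, after which a vertex maximizing any given linear function is found in $O(\log m)$ time.
\end{lemma}

\begin{lemma}[\cite{BenOr}]\label{lem.benor}
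In an algebraic computation tree with inputs in $\R^m$, the inputs that follow a given path of length $D$ form a set with at most $2^{O(m+D)}$ connected components.
\end{lemma}

\section{Proposed auxiliary functions}\label{sec.aux}

The first function takes the place of $\phi$. It follows the familiar projected gradient path from the center. For $\alpha\ge0$ let
\[
\bx(\alpha)=\proj_K(\bc+\alpha\bg),\qquad \Phi(\alpha)=q(\bx(\alpha)),
\]
and put $\bx_\infty=\proj_F(\bc)$ and $\Phi_\infty=q(\bx_\infty)$. Note that $\Phi(0)=\min_Kq$.

\begin{proposition}\label{prop.Phi}
The following hold, and (i) and (ii) remain true if $K$ is replaced by any nonempty closed convex set.
\begin{enumerate}
\item[(i)] For $\bx\in K$ and $\alpha\ge0$,
\begin{equation}\label{eq.vi}
2\alpha\big(h(\bx)-h(\bx(\alpha))\big)+\|\bx-\bx(\alpha)\|^2\le q(\bx)-\Phi(\alpha).
\end{equation}
\item[(ii)] $\Phi$ is continuous and nondecreasing, and all its roots give the same point $\bx(\alpha)$.
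\item[(iii)] $\bx(\alpha)=\bx_\infty$ for all large $\alpha$. Hence $\Phi$ has a root if and only if $\Phi(0)\le0\le\Phi_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The projection satisfies $(\bc+\alpha\bg-\bx(\alpha))^T(\bx-\bx(\alpha))\le0$. Combine this with the identity
\[
2(\bx(\alpha)-\bc)^T(\bx-\bx(\alpha))=q(\bx)-\Phi(\alpha)-\|\bx-\bx(\alpha)\|^2.
\]

(ii) Continuity follows from that of $\proj_K$. Let $\alpha<\beta$ and $\bm\Delta=\bx(\beta)-\bx(\alpha)$. Apply \eqref{eq.vi} at $\alpha$ with $\bx=\bx(\beta)$, and at $\beta$ with $\bx=\bx(\alpha)$. The sum of the two inequalities gives $(\beta-\alpha)h(\bm\Delta)\ge\|\bm\Delta\|^2\ge0$. The first one then gives $\Phi(\beta)-\Phi(\alpha)\ge\|\bm\Delta\|^2$.

(iii) We need $(\bc-\bx_\infty)^T(\ba-\bx_\infty)+\alpha(h(\ba)-h(\bx_\infty))\le0$ for each vertex $\ba$ of $K$. For $\ba\in F$ the first term is nonpositive and the second vanishes. For the other vertices the coefficient of $\alpha$ is negative.
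\end{proof}

The second function compares a level $z$ of $h$ with the level at which an edge of $K$ meets the sphere.

\begin{lemma}\label{lem.edge}
Let $\ba,\bb$ span an edge of $K$, with $q(\ba)<0\le q(\bb)$ and $h(\ba)>h(\bb)$.
\begin{enumerate}
\item[(i)] The edge meets $\Sp_2$ in exactly one point $\bx_{\ba\bb}$. Its level $z_{\ba\bb}=h(\bx_{\ba\bb})$ lies in $[h(\bb),h(\ba))$, and equals $h(\bb)$ if and only if $q(\bb)=0$.
\item[(ii)] Let $h(\bb)<z<h(\ba)$, $u=h(\ba)-z$ and $d=z-h(\bb)$. Then $z_{\ba\bb}-z$ has the same sign as
\begin{equation}\label{eq.Gamma}
\Gamma_{\ba\bb}(z)=\Big(\frac{q(\ba)}{u}+\frac{q(\bb)}{d}\Big)(u+d)-\|\ba\|^2-\|\bb\|^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Traverse the edge from $\bb$ to $\ba$. The strictly convex function $q$ starts nonnegative and ends negative. So it has one zero, is positive before it and is negative after it. This proves (i).

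The point of level $z$ is $\by=(d\ba+u\bb)/(u+d)$, and
\[
q(\by)=\frac{d\,q(\ba)+u\,q(\bb)}{u+d}-\frac{ud}{(u+d)^2}\|\ba-\bb\|^2=\frac{ud}{(u+d)^2}\,\Gamma_{\ba\bb}(z),
\]
because $\ba^T\bb=0$. This proves (ii).
\end{proof}

\section{Characterizing the solution}\label{sec.char}

Suppose $\Phi(\alpha^*)=0$ and let $\bx^*=\bx(\alpha^*)$. By \eqref{eq.obj} and \eqref{eq.vi},
\begin{equation}\label{eq.cert}
\alpha^*\big(\|\bx-\bv\|^2-\|\bx^*-\bv\|^2\big)\ge\|\bx-\bx^*\|^2+(\alpha^*-1)q(\bx)\qquad\text{for all }\bx\in K.
\end{equation}

\subsection{Projection onto $K\cap\B_2$}

\begin{theorem}\label{thm.ball}
The set $K\cap\B_2$ is nonempty if and only if $\Phi(0)\le0$. In that case:
\begin{enumerate}
\item[(i)] If $\Phi(1)\le0$, the projection of $\bv$ is $\bx(1)$.
\item[(ii)] If $\Phi(1)>0$, then $\Phi$ has a root $\alpha^*\in[0,1)$, and the projection is $\bx(\alpha^*)$.
\end{enumerate}
\end{theorem}

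\begin{proof}
The first claim follows from $\Phi(0)=\min_Kq$, and (i) from $\bx(1)=\proj_K(\bv)$. In (ii) a root exists by continuity, and the right side of \eqref{eq.cert} is positive for every feasible $\bx\ne\bx^*$.
\end{proof}

\subsection{Projection onto $K\cap\Sp_2$}

Let $\cJ$ be the set of vertices of $K$ with $q\ge0$. If $\cJ\ne\emptyset$, define
\[
z_0=\max_{\bb\in\cJ}h(\bb),\qquad \cI=\{\text{vertices }\ba:h(\ba)>z_0\},\qquad
\cE=\{(\ba,\bb)\in\cI\times\cJ:\ba\ne-\bb\}.
\]
Lemma~\ref{lem.edge} applies to every pair in $\cE$.

\begin{theorem}\label{thm.sphere}
The set $K\cap\Sp_2$ is nonempty if and only if $\Phi(0)\le0$ and $\cJ\ne\emptyset$. In that case exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\Phi_\infty\ge0$. Then $\Phi$ has a root $\alpha^*$, and $\bx(\alpha^*)$ is the unique projection of $\bv$.
\item[(ii)] $\Phi_\infty<0$ and $F\cap\cJ\ne\emptyset$. Then the set of projections is $F\cap\Sp_2$. The segment from $\bx_\infty$ to any vertex in $F\cap\cJ$ contains one of them.
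\item[(iii)] $F\cap\cJ=\emptyset$. Then the projections are exactly the points $\bx_{\ba\bb}$ for which $(\ba,\bb)$ maximizes $z_{\ba\bb}$ over $\cE$. In particular, each has at most two nonzero entries.
\end{enumerate}
\end{theorem}

\begin{proof}
On the connected set $K$, the function $q$ has minimum $\Phi(0)$ and attains its maximum at a vertex. This gives the first claim. If $F\cap\cJ=\emptyset$, then $q<0$ on $F$ by convexity, and so $\Phi_\infty<0$. The three cases are therefore exclusive and exhaustive.

(i) A root exists by Proposition~\ref{prop.Phi}(iii). Apply \eqref{eq.cert} with $q(\bx)=0$.

(ii) The segment meets $\Sp_2$ by continuity. Thus $F\cap\Sp_2$ is nonempty, and it is the set of maximizers of $h$ on $K\cap\Sp_2$.

(iii) Let $z^*$ be the maximum of $h$ on the compact set $K\cap\{q\ge0\}$; then $z^*\ge z_0$. Let $\bx$ be a maximizer. It is not in $F$. If $q(\bx)>0$, a short step toward $F$ would keep $q>0$ and increase $h$. Hence every maximizer lies on $\Sp_2$, and the maximizers are exactly the projections.

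It follows that $q\le0$ on the slice $K\cap\{h=z^*\}$. Since $q$ is strictly convex and $q(\bx)=0$, the point $\bx$ is extreme in this slice. So $\bx$ is a vertex of $K$, or is interior to an edge on which $h$ is not constant.

In the first case $\bb=\bx$ belongs to $\cJ$ and $h(\bb)=z_0$. As $\bb\notin F$, it has a neighbor $\ba$ with $h(\ba)>z_0$. In the second case the edge has an endpoint $\ba$ with $h(\ba)>z^*\ge z_0$. Then $q(\ba)<0$, and convexity forces $q(\bb)>0$ at the other endpoint $\bb$. In both cases $(\ba,\bb)\in\cE$ and $\bx=\bx_{\ba\bb}$. Conversely, $\bx_{\ba\bb}$ is feasible for every pair in $\cE$, which completes the proof.
\end{proof}

\noindent{\bf Remark.} Let $\bc=\bm0$, $\bw=\bm1$, $t>1$ and $K\subset\R^n_+$. For $\alpha>0$ we have $\bx(\alpha)=\alpha(\bv-\lambda\bm1)^+$ with $\lambda=\theta/\alpha$, so a root of $\Phi$ at which the $\ell_1$ constraint is active gives $\phi(\lambda)=0$. In the simplex case $\Phi_\infty=t^2/I_1-1$, where $I_1$ is the multiplicity of the largest entry of $\bv$. This recovers the comparison of $I_1$ with $t^2$ in \cite{LWS}. In that setting only the origin can be a vertex with $q<0$. Case (iii) then occurs only for negative $\bv$ and gives a coordinate vector, as in \cite[Theorem 4.4(v)]{LWS}.

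For general data, the dual used in \cite{LWS} has a gap on every instance of case (iii). Its Lagrangian contains the term $\frac\mu2q(\bx)$ and is bounded below only if $\mu\ge-1$. Evaluating it at a vertex of $F$ and using \eqref{eq.obj} shows that the gap is at least $\max_Kh-z^*>0$.

\subsection{Projection onto $\Sp_1\cap\Sp_2$}

If $\bv=\bc$, all feasible points of \eqref{SS} are optimal, and $\bv$ may be replaced by any other point. So assume $\bg\ne\bm0$, and put $\hat\bg=\bg/\|\bg\|$ and $\bp=\bc+\hat\bg$. Then
\begin{equation}\label{eq.pole}
\|\bx-\bv\|^2=(\|\bg\|-1)^2+\|\bg\|\,\|\bx-\bp\|^2\qquad\text{for }\bx\in\Sp_2.
\end{equation}
Let $\omega_i=w_i/\|\bw\|$ and $\tau=t/\|\bw\|$. For $\sigma\in\{\pm1\}^n$, define the unit vector $\bnu_\sigma=(\sigma_i\omega_i)_i$ and
\[
A_\sigma=\tau-\bnu_\sigma^T\bp,\qquad B_\sigma=1-\tau+\bnu_\sigma^T\bc,\qquad Q_\sigma=1+\bnu_\sigma^T\hat\bg .
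\]
These three numbers sum to $2$, and $Q_\sigma\ge0$. When $A_\sigma>0$ and $B_\sigma\ge0$, put
\begin{align}
R_\sigma&=\frac{2A_\sigma}{\sqrt{(A_\sigma+B_\sigma)(A_\sigma+Q_\sigma)}+\sqrt{B_\sigma Q_\sigma}},\label{eq.R}\\
\bx_\sigma&=\bc+(1-B_\sigma)\bnu_\sigma+\sqrt{B_\sigma(2-B_\sigma)}\,\bm f,\notag
\end{align}
where $\bm f$ is any maximizer of $\hat\bg^T\bm f$ among the unit vectors orthogonal to $\bnu_\sigma$.

\begin{theorem}\label{thm.two}
For $\bv\ne\bc$, one of the following holds.
\begin{enumerate}
\item[(i)] $\|\bp\|_{\bw}\ge t$. Then \eqref{SS} and \eqref{BS} have the same solutions.
\item[(ii)] $\|\bp\|_{\bw}<t$. Then every $A_\sigma$ is positive, and \eqref{SS} is feasible if and only if some $B_\sigma$ is nonnegative. The solutions are the points $\bx_\sigma$ for which $\sigma$ minimizes $R_\sigma$ subject to $B_\sigma\ge0$. For a feasible problem with $\bc=\bm0$, these are the $\sigma$ with $\sigma_iv_i\ge0$ for all $i$.
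\end{enumerate}
\end{theorem}

\begin{proof}
(i) A solution of \eqref{BS} with $\|\bx\|_{\bw}<t$ would be a local maximizer of $h$ on $\Sp_2$. Since $n\ge2$, the only such point is $\bp$. So all solutions of \eqref{BS} lie on $\Sp_1$. If \eqref{BS} is infeasible, so is \eqref{SS}.

(ii) We have $\|\bx\|_{\bw}=\|\bw\|\max_\sigma\bnu_\sigma^T\bx$, which gives $A_\sigma>0$. Let $\Omega=\{\bx\in\Sp_2:\|\bx\|_{\bw}\ge t\}$. If $\bx\in\Omega\setminus\Sp_1$, a shortest arc of $\Sp_2$ from $\bp$ to $\bx$ contains a point of $\Sp_1$ strictly closer to $\bp$. By \eqref{eq.pole}, the solutions are thus the points of $\Omega$ nearest to $\bp$.

The set $\Omega$ is the union of the caps $\{\bx\in\Sp_2:\bnu_\sigma^T(\bx-\bc)\ge1-B_\sigma\}$, and such a cap is nonempty exactly when $B_\sigma\ge0$. Fix a nonempty cap and drop the subscript. Define $\rho,\gamma\in[0,\pi]$ by $\cos\rho=1-B$ and $\cos\gamma=Q-1=\bnu^T\hat\bg$. Since $A=\cos\rho-\cos\gamma>0$, we have $\rho<\gamma$. A point of the cap has the form $\bx=\bc+\cos\beta\,\bnu+\sin\beta\,\bm f'$, with $0\le\beta\le\rho$ and a unit vector $\bm f'\perp\bnu$. It satisfies
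\[
\hat\bg^T(\bx-\bc)\le\cos(\gamma-\beta)\le\cos(\gamma-\rho),
\]
with equality throughout exactly for the points $\bx_\sigma$. Their distance from $\bp$ is $2\sin\frac{\gamma-\rho}2$. This distance equals $R_\sigma$, because $A=2\sin\frac{\gamma+\rho}2\sin\frac{\gamma-\rho}2$ and the denominator in \eqref{eq.R} is
\[
2\sin\tfrac\gamma2\cos\tfrac\rho2+2\sin\tfrac\rho2\cos\tfrac\gamma2=2\sin\tfrac{\gamma+\rho}2.
\]
Finally, if $\bc=\bm0$, then $\rho$ does not depend on $\sigma$, so the best $\sigma$ are those that maximize $\bnu_\sigma^T\bv$.
\end{proof}

\section{Proposed algorithms}\label{sec.alg}

\subsection{Solving $\Phi=0$ without sorting}

When $\bc\ne\bm0$, the order of the breakpoints in \eqref{eq.thr} changes with $\alpha$. We therefore search for $\alpha$ and $\theta$ together, adapting the approach of Megiddo and Tamir \cite{MT} for linearly constrained quadratic programs.

\begin{proposition}\label{prop.root}
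If $\Phi$ has a root $\alpha^*$, then $\bx^*=\bx(\alpha^*)$ can be computed deterministically in $O(n)$ time.
\end{proposition}

\begin{proof}
Fix $\alpha^*$, and let $\theta^*$ be the threshold in \eqref{eq.thr} for $\by=\bc+\alpha^*\bg$. The sign of $x_i^*$ is determined by the position of the unknown point $(\alpha^*,\theta^*)$ relative to the two lines
\begin{equation}\label{eq.lines}
\theta w_i=\pm(c_i+\alpha g_i).
\end{equation}
We maintain a partition of the coordinates into sets $Z$, $L$ and $U$. On $Z$ we know that $x_i^*=0$. On $L$ we know that $x_i^*\ne0$ and we know its sign $\sigma_i$. The set $U$ is undecided and initially contains all coordinates.

\emph{The reduced problem.} Assume $U\ne\emptyset$. Let $\tilde K$ be the closed convex set defined by $x_i=0$ on $Z$, by $x_i\ge0$ on $U$ if $K\subset\R_+^n$, and by
\[
\sum_{i\in U}w_i|x_i|+\sum_{i\in L}\sigma_iw_ix_i\le t,
\]
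with equality in the simplex case. For $\by=\bc+\alpha\bg$ put
\[
\psi(\alpha,\lambda)=\sum_{i\in U}w_i(s_iy_i-\lambda w_i)^++\sum_{i\in L}w_i(\sigma_iy_i-\lambda w_i)-t .
\]
As a function of $\lambda$, this has a unique root $\hat\lambda(\alpha)$, and is positive to its left and negative to its right. Define $\theta$ from $\hat\lambda(\alpha)$ as in \eqref{eq.thr}. By the optimality conditions, $\proj_{\tilde K}(\by)$ equals $0$ on $Z$, equals $y_i-\theta\sigma_iw_i$ on $L$, and is given by \eqref{eq.thr} on $U$.

Now $\psi(\alpha^*,\theta^*)=\|\bx^*\|_{\bw}-t$. Either this is zero, or it is negative and we are in a ball case with $\theta^*=0$. In both situations the reduced threshold at $\alpha^*$ is $\theta^*$, and the reduced projection is $\bx^*$. By Proposition~\ref{prop.Phi}(ii), the function $\tilde\Phi(\alpha)=q(\proj_{\tilde K}(\bc+\alpha\bg))$ is nondecreasing on $[0,\infty)$, and each of its roots yields $\bx^*$.

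We store the sum of $c_i^2$ over $Z$, and the sums of $w_i^2$, $g_i^2$, $\sigma_iw_ic_i$ and $\sigma_iw_ig_i$ over $L$. With these, Lemma~\ref{lem.median} evaluates $\tilde\Phi$ in $O(|U|)$ time.

\emph{The oracle.} To compare $\alpha^*$ with a number $\alpha_0\ge0$, evaluate $\tilde\Phi(\alpha_0)$. A nonzero value decides the comparison. A zero value yields $\bx^*$, and we stop. Negative $\alpha_0$ need no work. This answers queries for vertical lines.

For a line $\theta=f(\alpha)$ with $f$ affine, let $H(\alpha)=\psi(\alpha,f(\alpha))$. Then $H(\alpha^*)$ has the sign of $\hat\lambda(\alpha^*)-f(\alpha^*)$. Since $s_iy_i$ is $|y_i|$ or $y_i$, Lemma~\ref{lem.median} applies to $H$ and gives the interval $\{H\le0\}$. In its interior the convex function $H$ is either identically zero or negative, and one evaluation tells which. Comparing $\alpha^*$ with the endpoints therefore gives the sign of $H(\alpha^*)$. This answers the query in the simplex case. In the ball cases,
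\[
\sign(\theta^*-f(\alpha^*))=\max\{\sign H(\alpha^*),\ \sign(-f(\alpha^*))\},
\]
which needs at most one more comparison. Every query thus costs $O(|U|)$.

\emph{Pruning.} First query the line $\theta=0$. Then apply Lemma~\ref{lem.megiddo} to the $2|U|$ lines \eqref{eq.lines} with $i\in U$. At most $|U|/2$ lines remain unresolved, so at least half of $U$ moves to $Z$ or $L$, in $O(|U|)$ time. Repeating until $U=\emptyset$ takes $O(n)$ time in total.

\emph{The closed form.} Let $M$ be the affine space defined by $x_i=0$ on $Z$ and, if $\theta^*\ne0$, also by $\sum_{i\in L}\sigma_iw_ix_i=t$. Then
\[
\bx^*=\proj_M(\bc+\alpha^*\bg)=\bc_M+\alpha^*\bg_M,
\]
where $\bc_M=\proj_M(\bc)$ and $\bg_M$ is the component of $\bg$ parallel to $M$. If $\bg_M=\bm0$, then $\bx^*=\bc_M$. Otherwise $\alpha^*\ge0$ is determined by $\|\bc_M-\bc\|^2+(\alpha^*)^2\|\bg_M\|^2=1$.
\end{proof}

\subsection{Edge search}

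We turn to case (iii) of Theorem~\ref{thm.sphere}. The point is that \eqref{eq.Gamma} couples $\ba$ and $\bb$ only through an inner product in $\R^3$, so that all edges can be tested against one level at once.

\begin{lemma}\label{lem.filter}
Let $\cI'\subset\cI$ and $\cJ'\subset\cJ$ have $m$ elements in total, with $h>z$ on $\cI'$ and $h<z$ on $\cJ'$. In $O(m\log m)$ time one can list all vertices that occur in a pair $(\ba,\bb)\in\cE\cap(\cI'\times\cJ')$ with $z_{\ba\bb}>z$.
\end{lemma}

\begin{proof}
In \eqref{eq.Gamma}, $u$ depends only on $\ba$ and $d$ only on $\bb$. Expanding gives
\[
\Gamma_{\ba\bb}(z)=q(\ba)-\|\ba\|^2+\Big(\frac{q(\ba)}u,\ u,\ 1\Big)\cdot P_\bb,
\qquad P_\bb=\Big(d,\ \frac{q(\bb)}d,\ q(\bb)-\|\bb\|^2\Big).
\]
For each $\ba\in\cI'$ it thus suffices to maximize a linear function over the points $P_\bb$ with $\bb\in\cJ'\setminus\{-\ba\}$.

First ignore the exclusion and use Lemma~\ref{lem.hull}, with one fixed label $\bb$ for each hull vertex. Let $\mathcal D$ be the set of labels $\bb$ that are returned for the query $\ba=-\bb$. Only these queries need more work. Their maxima over $\cJ'\setminus\mathcal D$ are found from a second hull.

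The points $P_\bb$ with $\bb\in\mathcal D$ are distinct and in convex position, and we build their hull as well. For a remaining query $\ba$, the vertex $P_{-\ba}$ is optimal on this hull. The best value among its other vertices, if there are any, is attained at a neighbor of $P_{-\ba}$. Indeed, if that value is optimal, the optimal face contains an edge at $P_{-\ba}$. If it is not, a vertex attaining it has a strictly better neighbor, which can only be $P_{-\ba}$. Different queries scan the neighbors of different vertices, so all scans together cost $O(m)$.

This treats $\cI'$. The set $\cJ'$ is treated in the same way, by the symmetry of \eqref{eq.Gamma}.
\end{proof}

Algorithm~\ref{alg} turns this test into an optimization method by random sampling, a standard device in computational geometry (see, e.g., \cite{Chan}).

\begin{algorithm}[htb]
\caption{Edge search for maximizing $z_{\ba\bb}$ over $\cE$.}\label{alg}
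\begin{algorithmic}[1]
\STATE Choose $\bb\in\cJ$ with $h(\bb)=z_0$, and with $q(\bb)>0$ if possible. Choose $\ba\in\cI\setminus\{-\bb\}$.
\STATE Record $(\ba,\bb)$. Set $z=z_{\ba\bb}$ and $W=\cI\cup\{\bb'\in\cJ:q(\bb')>0\}$.
\LOOP
\STATE Delete from $W$ all vertices of $\cI$ with $h\le z$.
\STATE Keep only the vertices that occur in a pair of $\cE\cap W^2$ of level greater than $z$.
\STATE If $W=\emptyset$, output the recorded pair and stop.
\STATE Draw a vertex of $W$ uniformly at random.
\STATE Record a highest pair of $\cE\cap W^2$ containing it, and set $z$ to the level of this pair.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop.edge}
In case (iii) of Theorem~\ref{thm.sphere}, Algorithm~\ref{alg} always outputs an optimal pair. Its expected time is $O(m\log m)$, where $m=|\cI|+|\cJ|$.
\end{proposition}

\begin{proof}
The first pair exists because $\bb\notin F$ has a higher neighbor. By the choice of $\bb$ and Lemma~\ref{lem.edge}(i), we always have $z\ge z_0$, and $h<z$ on $W\cap\cJ$. Hence Lemma~\ref{lem.filter} implements line 5.

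A pair with $q(\bb)=0$ has level at most $z_0$, and a pair with $h(\ba)\le z$ has level below $z$. So every pair of level greater than $z$ keeps both its vertices in $W$. The output is therefore optimal.

At line 7, give each vertex of $W$ the highest level of a pair of $\cE\cap W^2$ containing it. A vertex survives the next pass only if its value strictly exceeds that of the drawn vertex. Thus $|W|$ decreases strictly, and is at least halved in expectation. A pass costs $O(|W|\log m)$, and summing over the passes gives the bound.
\end{proof}

\begin{theorem}\label{thm.upper}
A projection can be computed exactly, or infeasibility detected,
\begin{enumerate}
\item[(i)] for $K\cap\B_2$, in deterministic time $O(n)$;
\item[(ii)] for $K\cap\Sp_2$, in expected time $O(n\log n)$;
\item[(iii)] for $K\cap\Sp_2$ and $\Sp_1\cap\Sp_2$ with $\bc=\bm0$, in expected time $O(n\log(k+1))$.
\end{enumerate}
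Unless case (iii) of Theorem~\ref{thm.sphere} occurs, the algorithms are deterministic and take $O(n)$ time.
\end{theorem}

\begin{proof}
The face $F$ is $\{\bm0\}$ or, up to signs, a polytope of one of our three types in a subset of the coordinates. So $\Phi(0)$, $\Phi(1)$, $\bx_\infty$, $\cI$ and $\cJ$ are all found in $O(n)$ time. Parts (i) and (ii) now follow from Theorems~\ref{thm.ball} and~\ref{thm.sphere} and Propositions~\ref{prop.root} and~\ref{prop.edge}.

Let $\bc=\bm0$. By Theorem~\ref{thm.two}, problem \eqref{SS} either has an explicit solution or reduces to \eqref{BS}. It remains to speed up the edge search. The vertices of $K$ have at most $k+1$ different lengths. Using a balanced search tree, keep for each length one vertex with the largest $h$. This takes $O(n\log(k+1))$ time.

Let $(\ba,\bb)\in\cE$, and let $\ba',\bb'$ be the kept vertices of the same lengths. Then $\ba'\in\cI$, $\bb'\in\cJ$ and $\|\ba'\|<1\le\|\bb'\|$, so $(\ba',\bb')\in\cE$. By orthogonality, $\bx_{\ba'\bb'}$ has the same convex coefficients as $\bx_{\ba\bb}$. Hence $z_{\ba'\bb'}\ge z_{\ba\bb}$, and it suffices to run Algorithm~\ref{alg} on the kept vertices.
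\end{proof}

\subsection{An approximation scheme for two spheres}

We apply the trimmed dynamic programming familiar from knapsack problems \cite{IK} to formula \eqref{eq.R}.

\begin{theorem}\label{thm.fptas}
Let $0<\varepsilon\le1$. In time polynomial in $n$ and $1/\varepsilon$, one can detect that \eqref{SS} is infeasible, or find a point of $\Sp_1\cap\Sp_2$ whose distance from $\bv$ is at most $1+\varepsilon$ times the minimum.
\end{theorem}

\begin{proof}
In case (i) of Theorem~\ref{thm.two} the problem is solved exactly, and deterministically if $\cE$ is enumerated. In case (ii), write $B_\sigma=1-\tau+\sum_i\sigma_i\omega_ic_i$ and
\begin{align*}
A_\sigma&=\Big(\tau-\sum_i\omega_i|p_i|\Big)+\sum_i\omega_i(|p_i|-\sigma_ip_i),\\
Q_\sigma&=\Big(1-\sum_i\omega_i|\hat g_i|\Big)+\sum_i\omega_i(|\hat g_i|+\sigma_i\hat g_i).
\end{align*}
In the last two formulas, the leading constants and all the terms that follow them are nonnegative. A prefix $(\sigma_1,\dots,\sigma_i)$ determines partial sums $A,B,Q$, each including its constant.

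Let $\delta=\varepsilon/(4n)$ and start with a list holding the empty prefix. In step $i$, extend every listed prefix in both ways. Sort the values of $A$ and group them greedily: a class consists of the smallest remaining value $a$ and all values up to $(1+\delta)a$. Do the same for $Q$. For each pair of classes keep one prefix with the largest $B$.

Every partial sum $A$ is a subset sum of $n+1$ fixed nonnegative numbers. So it lies in $[a,(n+1)a]$ for one of these numbers $a$. Successive class minima differ by a factor greater than $1+\delta$, and hence there are $O(n\delta^{-1}\log n)$ classes. The same holds for $Q$. The list therefore has $O(n^4\varepsilon^{-2}\log^2n)$ entries.

Suppose the problem is feasible and $\sigma^*$ is optimal. Adding the same nonnegative term to two sums does not move their ratio away from $1$. By induction, after step $i$ some listed prefix has $A$ and $Q$ within a factor $(1+\delta)^i$ of the partial sums of $\sigma^*$, and has $B$ at least as large. For the final such $\sigma$ we get $B_\sigma\ge B_{\sigma^*}\ge0$ and, by \eqref{eq.R},
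\[
R_\sigma\le(1+\delta)^{2n}R_{\sigma^*}\le e^{\varepsilon/2}R_{\sigma^*}\le(1+\varepsilon)R_{\sigma^*}.
\]

Select a listed $\sigma$ with $B_\sigma\ge0$ and least $R_\sigma$, or report infeasibility if there is none. The sign changes of the coordinates divide a shortest arc from $\bp$ to $\bx_\sigma$ into at most $2n+1$ pieces. On each piece $\|\bx\|_{\bw}$ is linear in $\bx$. Solving one quadratic equation per piece, we find a point $\bx\in\Sp_1$ on the arc. It satisfies $\|\bx-\bp\|\le R_\sigma$, and \eqref{eq.pole} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec.lower}

\subsection{Optimality of the edge search}

Here an algorithm is an algebraic computation tree, or a random choice among such trees, that always returns a correct answer. Every algorithm needs $\Omega(n)$ time to read its input.

\begin{theorem}\label{thm.lower}
Consider the projection onto $K\cap\Sp_2$, for any of the three choices of $K$, or onto $\Sp_1\cap\Sp_2$.
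\begin{enumerate}
\item[(i)] Let $1\le k\le n$. An algorithm for all instances with $\bc=\bm0$ needs expected time $\Omega(n\log(k+1))$ on some instance with at most $k$ distinct weights.
\item[(ii)] An algorithm for all instances with $\bw=\bm1$ needs expected time $\Omega(n\log n)$ on one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T=(\frac12,\frac34)$, $1\le l\le n/2$ and $m=n-l$. Fix distinct $\beta_1,\dots,\beta_l\in T$, and let $\xi_1,\dots,\xi_m\in T$ vary. We build instances with $t=1$ in which $\Gamma$ is a negative multiple of $(\xi_i-\beta_j)^2$. Let $\ba_1,\dots,\ba_m,\bb_1,\dots,\bb_l$ be the vertices of $K$ on the $n$ positive half-axes. In each construction we specify numbers $z,u_i,d_j$, and choose $\bv$ so that
\[
h(\ba_i)=z+u_i,\qquad h(\bb_j)=z-d_j>0 .
\]
All other vertices then have $h\le0$.

\emph{Construction for (i).} Put $\bc=\bm0$, $z=4$, $u_i=1/\xi_i\in(\frac43,2)$ and $d_j=1/(1-\beta_j)\in(2,4)$. Choose the weights so that
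\[
\|\ba_i\|^2=u_i(2-u_i)<1,\qquad \|\bb_j\|^2=2d_j>1 .
\]
Substitution in \eqref{eq.Gamma} gives
\[
\Gamma_{\ba_i\bb_j}(z)=2(u_i+d_j)-u_id_j-\frac{(u_i+d_j)^2}{u_id_j}=-u_id_j(\xi_i-\beta_j)^2.
\]
The set $\cJ$ consists of the $\bb_j$ and, if $K=\B_1$, their negatives. The negatives can be ignored, since replacing $\bb_j$ by $-\bb_j$ lowers the level of a pair.

\emph{Construction for (ii).} It is convenient to give $\Sp_2$ a radius $r$ and to take $q(\bx)=\|\bx-\bc\|^2-r^2$. Lemma~\ref{lem.edge} and Theorem~\ref{thm.sphere} are unchanged, and dividing $\bc,\bv,t$ by $r$ restores the unit radius. Put $\bw=\bm1$, $z=1$, $u_i=\xi_i$, $d_j=1-\beta_j$ and $r^2=2+\|\bc\|^2$. Then $q(\bm0)=-2$ and $q(\pm\be_i)=-1\mp2c_i$, so we can choose $\bc$ to make
\[
q(\ba_i)=-2u_i^2,\qquad q(\bb_j)=2d_j(2-d_j).
\]
All these values exceed $-2$, so $q(-\be_i)=-2-q(\be_i)<0$ for every coordinate $i$. Thus $\cJ=\{\bb_1,\dots,\bb_l\}$, and
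\[
\Gamma_{\ba_i\bb_j}(z)=(4-2u_i-2d_j)(u_i+d_j)-2=-2(\xi_i-\beta_j)^2 .
\]

Both constructions have $\cI=\{\ba_1,\dots,\ba_m\}$ and fall under Theorem~\ref{thm.sphere}(iii). By Lemma~\ref{lem.edge}, a projection $\bx$ satisfies $h(\bx)<z$ exactly when $\xi$ belongs to
\[
N=\{\xi\in T^m:\xi_i\ne\beta_j\text{ for all }i,j\}.
\]
The same is true for \eqref{SS}. Indeed, $F$ lies in the interior of $\B_2$, so $\max_{\B_1}h<h(\bp)$. Hence $\bp\notin\B_1$ and Theorem~\ref{thm.two}(i) applies.

\emph{Counting.} We follow Ben-Or's argument for set disjointness \cite{BenOr}. Fix one number in each of the $l+1$ intervals of $T\setminus\{\beta_1,\dots,\beta_l\}$. The $(l+1)^m$ vectors with these entries, which we call test inputs, lie in distinct components of $N$.

Fix the random choices of the algorithm. With $O(n)$ extra operations to check $\xi\in T^m$, build the instance and test $h(\bx)<z$, we obtain a tree that decides membership in $N$. It has at most $3^D$ leaves of depth at most $D$. Each component of the input set of an accepting leaf lies in $N$, and so contains at most one test input. By Lemma~\ref{lem.benor}, at most $2^{O(m+D)}$ test inputs are accepted within $D$ steps. Hence half of them need $\Omega(m\log(l+1))-O(n)$ steps. Averaging over the random choices, we find one test input whose expected time obeys a bound of the same form. Together with the trivial bound $\Omega(n)$, this gives $\Omega(n\log(l+1))$.

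For (ii) take $l=\lfloor n/2\rfloor$. In (i) a test input produces at most $2l+1$ distinct weights, so we take $l=\lfloor(k-1)/2\rfloor$ if $k\ge3$. For $k\le2$ the trivial bound suffices.
\end{proof}

\subsection{Two spheres with different centers}

\begin{theorem}\label{thm.np}
Fix a rational $\eta\in(0,1)$. Problem \eqref{SS} is NP-hard, even for feasible instances with $\bw=\bm1$, $\bv=\bm0$ and $\|\bc\|\le\eta$. Unless $\mathrm P=\mathrm{NP}$, its optimal distance cannot be approximated within a factor $1+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
The NP-complete problem {\sc Partition} \cite{Karp} asks, for a nonzero vector $\bs$ of nonnegative integers, whether $\sigma^T\bs=0$ for some $\sigma\in\{\pm1\}^n$. Pad $\bs$ with zeros so that $n\ge4$ is a square. Let $S=\|\bs\|^2$ and $M=\lceil2S/\eta\rceil$, and put
\[
\kappa=\frac{2M}{M^2+S},\qquad r=\frac{M^2-S}{M^2+S},\qquad \bc=\kappa\bs,\qquad t=r\sqrt n .
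\]
These data are rational and of polynomial length, and they satisfy $\|\bc\|\le\eta$ and $\|\bc\|^2+r^2=1$. The point $\bc-\bc/\|\bc\|\in\Sp_2$ has Euclidean norm $1-\|\bc\|<r$, so it lies inside $\B_1$. The point $\bc+\bm1/\sqrt n\in\Sp_2$ lies outside. Hence the instance is feasible.

Let $\bx$ be feasible, choose $\sigma$ with $\sigma_ix_i=|x_i|$, and put $\delta=\|\bx-(t/n)\sigma\|$. The two constraints give
\[
\delta^2=\|\bx\|^2-r^2=2\bc^T\bx .
\]
So the optimal squared distance is at least $r^2$. If some $\sigma$ satisfies $\sigma^T\bs=0$, the point $(t/n)\sigma$ is feasible and attains $r^2$. Otherwise $|\sigma^T\bs|\ge1$ for every $\sigma$, and each feasible $\bx$ satisfies
\[
\frac{\kappa t}n\le\frac tn|\bc^T\sigma|\le|\bc^T\bx|+\|\bc\|\delta\le\frac{\delta^2}2+\delta .
\]
Since $\kappa t/n\le1$, this forces $\delta\ge\kappa t/(2n)$. The optimal squared distance is then at least $r^2+(\kappa t/(2n))^2$. The gap between the two cases has polynomial bit length, which proves both claims.
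\end{proof}

\section{Conclusions}\label{sec.concl}

We have extended the characterization of Liu, Wang and Song to arbitrary weights and centers. One monotone auxiliary function still settles the convex problems and part of the nonconvex ones, and it does so in linear time. Two further phenomena appear. The solution may lie on an edge of the $\ell_1$ polytope, and finding that edge costs an unavoidable logarithmic factor. For two spheres with different centers one must also choose an orthant, which is NP-hard but can be done approximately.

The optimal edge search is randomized. Enumerating the edges instead gives the deterministic bounds $O(n^2)$ in general and $O(n\log(k+1)+k^2)$ for a common center. We leave open whether the randomized bounds can be attained deterministically.

\end{document}
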